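# Extreme-case distortion risk measures by a supporting line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Zhang (2023) determined the largest and smallest values of a distortion risk measure (DRM) over all distributions with a given mean and variance. Their theorem assumes a non-trivial envelope and a distortion function that is left-continuous for the worst case and right-continuous for the best case. When the bound is finite, it also identifies the unique extreme-case distribution. This paper gives a short, self-contained proof of the whole theorem. After normalization, the extreme-case distribution function solves a scalar minimization problem at almost every loss level. One integration then gives the bound, its attainment and uniqueness together. We also show that their companion formula for symmetrical distributions is false as printed, and derive a valid version when the envelope has a square-integrable derivative.

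*Keywords:* Risk analysis; Distortion function; Moment constraints; Convex envelope; Supporting line

## 1. Introduction

A risk manager who knows only the mean and variance of a loss cannot compute its value-at-risk (VaR) or conditional value-at-risk (CVaR). She can, however, find the range of values consistent with this information. For the distortion risk measure $M_\phi$ with distortion function $\phi$, the problem is

$$
\inf_X\ \text{or}\ \sup_X\ M_\phi(X)\qquad\text{subject to}\qquad \mathbb E[X]=\mu,\quad \mathrm{Var}[X]=\sigma^2. \tag{1}
$$

The worst case was found by El Ghaoui et al. (2003) for VaR, by Chen et al. (2011) for CVaR, and by Li (2018) for spectral risk measures. Shao and Zhang (2023, Theorem 2.1) solve (1) in terms of the convex envelope $\phi_*$ and the concave envelope $\phi^*$. Their proof passes from convex distortions to step functions, and then to a limit. Cai et al. (2025) and Pesenti et al. (2025) obtain the reduction to the envelope within broader theories, and the latter allow non-monotone distortions. Bernard et al. (2024) treat absolutely continuous distortions by isotonic projection.

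The shortest earlier proof we know is that of Zhao et al. (2026, Proposition 4.1). It applies the Cauchy–Schwarz inequality after quoting two results. One is the Lebesgue–Stieltjes quantile representation of $M_\phi$ (Dhaene et al., 2012). The other is the inequality of Moriguti (1953) with its equality conditions, which carries the passage from $\phi$ to $\phi_*$ and the treatment of jumps. That passage rests on the fact that $\phi_*$ is affine wherever it lies strictly below $\phi$. Li et al. (2026, Appendix B.8) write it out for Lipschitz distortions.

We work with distribution functions instead. Let $G$ be the distribution function of $Z=\phi_*'(U)$, where $U$ is uniform and $\phi$ is left-continuous. For almost every $x$, the number $G(x)$ is the only minimizer of $\phi(u)-xu$ on $[0,1]$, even when $\phi$ is not convex. If $\mathbb E[X^2]=\mathbb E[Z^2]<\infty$, it follows that

$$
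M_\phi(Z)-M_\phi(X)=\int_{\mathbb R}\big(\phi(F_X)-\phi(G)\big)\,dx\ \ge\ \int_{\mathbb R}x\,(F_X-G)\,dx=0,
$$

with equality only for $F_X=G$. It remains only to compute $M_\phi(Z)$ and rescale.

The ingredients are classical. Certifying an optimum by minimizing a Lagrangian term by term is the principle of Everett (1963). The description of $G(x)$ is a form of the inverse relation between subgradients of conjugate functions (Rockafellar, 1970, Theorem 23.5), known in isotonic estimation as the switch relation (Groeneboom & Jongbloed, 2014). Rustagi (1957), Cornilly et al. (2018) and Gao et al. (2026) optimize over distribution functions under convexity assumptions. None of these results is assumed below. The paper makes two contributions.

1. We combine these ideas into a proof of Theorem 2.1 of Shao and Zhang (2023), including both bounds and both uniqueness statements. The proof needs no quantile representation, Moriguti inequality, Cauchy–Schwarz inequality, approximation of $\phi$, or description of the set $\{\phi_*<\phi\}$.
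2. We give a counterexample to their Theorem 2.2 on symmetrical distributions and deduce a valid version from the same argument. Under somewhat different regularity assumptions, that version appears in Liu et al. (2026, Lemma 3.4).

Section 2 contains the main proof, Section 3 gives two examples, and Section 4 concludes. The symmetrical case is proved in Appendix A.

## 2. Main results

All random variables are defined on an atomless probability space, and $U$ is uniform on $(0,1)$. We write $F_X(x)=\mathbb P(X\le x)$ and $F_X^{-1}(u)=\inf\{x:F_X(x)\ge u\}$, and $\|\cdot\|_2$ is the norm of $L^2(0,1)$. Fix $\mu\in\mathbb R$ and $\sigma>0$. Let $\mathcal P(\mu,\sigma^2)$ be the family of random variables with mean $\mu$ and variance $\sigma^2$. Let $\mathcal P_S(\mu,\sigma^2)$ be the subfamily for which $X-\mu$ and $\mu-X$ have the same law.

**Definition 1** (Distortion risk measure). For a bounded Borel function $f:[0,1]\to\mathbb R$ with $f(0)=0$, put

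$$
M_f(X)=\int_{\mathbb R}\Big(f(1)1_{\{x\ge0\}}-f(F_X(x))\Big)\,dx. \tag{2}
$$

A *distortion function* is a non-decreasing function $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$, and $M_\phi$ is its DRM.

Suprema and infima range over those $X$ for which (2) exists in $[-\infty,\infty]$. The proofs show that this excludes no $X$ when the bound is finite. Linearity and a change of variables in (2) give

$$
M_{-f}(X)=-M_f(X),\qquad M_f(aX+b)=aM_f(X)+bf(1)\quad(a>0,\ b\in\mathbb R). \tag{3}
$$

**Definition 2** (Envelopes). The convex envelope $f_*$ is the greatest convex function below $f$ on $[0,1]$. The concave envelope is $f^*=-(-f)_*$. Primes denote right derivatives on $(0,1)$. An envelope of a distortion function is *trivial* if it is the identity.

Let $\mathcal L$ be the family of bounded lower semicontinuous functions $f:[0,1]\to\mathbb R$ with $f(0)=0$. It contains every left-continuous distortion function and the negative of every right-continuous one, so it covers both extreme cases. For $f\in\mathcal L$,

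$$
f_*(1)=f(1),\qquad f_*(u)=\int_0^uf_*'(v)\,dv\quad(0\le u\le1). \tag{4}
$$

To see this, take $e\in\{0,1\}$ and $c<f(e)$. By lower semicontinuity and boundedness, a sufficiently steep line through $(e,c)$ lies below $f$, hence below $f_*$. Convexity also gives $f_*(u)\le uf(1)$. Thus $f_*$ is continuous at both endpoints and agrees with $f$ there. A continuous convex function is the integral of its derivative, which gives (4).

### 2.1. A supporting line

Fix $f\in\mathcal L$ and set

$$
Z=f_*'(U),\qquad G=F_Z,\qquad m=f(1),\qquad s=\|f_*'-m\|_2.
$$

By (4), $Z$ has mean $m$ and standard deviation $s$. Since $f_*'$ is non-decreasing, $G^{-1}=f_*'$ a.e.

**Lemma 2.1.** *If $G$ is continuous at $x$, then $G(x)$ is the unique minimizer of $f(u)-xu$ over $u\in[0,1]$, and $f(G(x))=f_*(G(x))$.*

**Proof.** A minimizer exists by lower semicontinuity. Let $v$ be any minimizer. The line $u\mapsto f(v)+x(u-v)$ lies below $f$, hence below $f_*$. Therefore $f_*(v)=f(v)$, and the line supports $f_*$ at $v$. It follows that $f_*'\le x$ on $(0,v)$ and $f_*'\ge x$ on $(v,1)$, so

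$$
\mathbb P(Z<x)\le v\le\mathbb P(Z\le x).
$$

Both ends equal $G(x)$. □

The lemma applies to all but countably many $x$, so it can be integrated.

**Proposition 2.1.** *Let $f\in\mathcal L$ and $0<s<\infty$. For every $X\in\mathcal P(\mu,\sigma^2)$, the integral $M_f(X)$ exists and*

$$
M_f(X)\le m\mu+\sigma s.
$$

*Equality holds if and only if $F_X^{-1}=\mu+\sigma(f_*'-m)/s$ a.e.*

**Proof.** By (3), we may assume $(\mu,\sigma)=(m,s)$. We must show that $M_f(Z)=m^2+s^2$, and that $M_f(X)<M_f(Z)$ unless $F_X=G$.

The events $\{Z\le x\}$ and $\{U\le G(x)\}$ agree almost surely. Hence Lemma 2.1 and (4) give $f(G(x))=\mathbb E[Z1_{\{Z\le x\}}]$ for a.e. $x$, that is,

$$
m1_{\{x\ge0\}}-f(G(x))=\mathbb E\big[Z\,(1_{\{x\ge0\}}-1_{\{x\ge Z\}})\big]. \tag{5}
$$

The expression inside the expectation equals $|Z|$ for $x$ between $0$ and $Z$, and vanishes elsewhere. By Tonelli's theorem, $M_f(Z)=\mathbb E[Z^2]=m^2+s^2$.

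Write $F=F_X$. The tail formula $\frac12\mathbb E[X^2]=\int_{\mathbb R}x\,(1_{\{x\ge0\}}-F(x))\,dx$ and the equality $\mathbb E[X^2]=\mathbb E[Z^2]$ show that $x(F(x)-G(x))$ is integrable with integral zero. Therefore

$$
M_f(X)=M_f(Z)-\int_{\mathbb R}\Big(\big[f(F(x))-xF(x)\big]-\big[f(G(x))-xG(x)\big]\Big)\,dx. \tag{6}
$$

By Lemma 2.1, for a.e. $x$ the integrand in (6) is nonnegative, and it is zero only if $F(x)=G(x)$. So $M_f(X)$ exists in $[-\infty,M_f(Z)]$, and it equals $M_f(Z)$ exactly when $F=G$ a.e. By right-continuity, this means $F=G$. □

**Remark 1** (Infinite norm). If $s=\infty$, the supremum of $M_f$ over $\mathcal P(\mu,\sigma^2)$ is $+\infty$. Indeed, $Z_n=\max\{-n,\min\{Z,n\}\}$ has mean $m_n\to m$ and standard deviation $s_n\to\infty$. Identity (5) does not require $s<\infty$, and integrating it over $(-n,n)$ gives $M_f(Z_n)=\mathbb E[ZZ_n]\ge s_n^2$. By (3),

$$
M_f\Big(\mu+\sigma\frac{Z_n-m_n}{s_n}\Big)\ge m\mu+\sigma\Big(s_n-\frac{mm_n}{s_n}\Big)\longrightarrow\infty.
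$$

### 2.2. DRM with known mean and variance

**Theorem 2.1** (Extreme-case DRM; Shao & Zhang, 2023). *Let $\phi$ be a distortion function.*

*(i) If $\phi$ is left-continuous and $\phi_*$ is non-trivial, then*

$$
\sup_{X\in\mathcal P(\mu,\sigma^2)}M_\phi(X)=\mu+\sigma\|\phi_*'-1\|_2.
$$

*When the norm is finite, $X$ attains the supremum if and only if*

$$
F_X^{-1}(u)=\mu+\sigma\frac{\phi_*'(u)-1}{\|\phi_*'-1\|_2}\quad\text{a.e.}
$$

*(ii) If $\phi$ is right-continuous and $\phi^*$ is non-trivial, then*

$$
\inf_{X\in\mathcal P(\mu,\sigma^2)}M_\phi(X)=\mu-\sigma\|\phi^{*\prime}-1\|_2.
$$

*When the norm is finite, $X$ attains the infimum if and only if*

$$
F_X^{-1}(u)=\mu-\sigma\frac{\phi^{*\prime}(u)-1}{\|\phi^{*\prime}-1\|_2}\quad\text{a.e.}
$$

**Proof.** Take $f=\phi$ in (i) and $f=-\phi$ in (ii). By (4), a non-trivial envelope means $s>0$. Apply Proposition 2.1 if $s<\infty$, and Remark 1 otherwise. □

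The original statement also assumes that $\phi$ is continuous at both endpoints and that $\phi_*'\in L^2(0,1)$. Neither assumption is needed here. Remark 1 is included because those hypotheses allow the norm in (ii) to be infinite, as for $\phi(u)=\sqrt u$.

**Remark 2** (Comparison with the quantile proof). Even in its most economical form, the usual argument has four parts:

- (a) use $M_\phi\le M_{\phi_*}$ and represent $M_{\phi_*}(X)$ as a quantile integral for every $X$;
- (b) solve the resulting problem by the Cauchy–Schwarz inequality and its equality case;
- (c) prove that $\phi_*$ is affine on each component of $\{\phi_*<\phi\}$;
- (d) deduce that $M_\phi$ and $M_{\phi_*}$ agree at the solution, allowing for the jumps of $\phi$.

Lemma 2.1 replaces (c) and (d). Because it concerns $\phi$ itself, it also gives the bound and uniqueness, so (b) disappears. In place of (a), we need only the tail formula for a second moment and the evaluation (5) at the single variable $Z$.

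### 2.3. A corollary: symmetrical case

For $f\in\mathcal L$, define $\bar f\in\mathcal L$ by

$$
\bar f(u)=\tfrac12\big(f(u)+f(1-u)-f(1)\big),
$$

and let $\bar f_*$ be the convex envelope of $\bar f$. Up to a constant, this symmetrization appears in Appendix B of Shao and Zhang (2023). Their Theorem 2.2, however, takes the envelope first and symmetrizes afterwards. Example 3.2 shows that the order matters.

**Corollary 2.1.** *Let $f\in\mathcal L$ with $f_*'\in L^2(0,1)$. Then $t=\|\bar f_*'\|_2$ is finite, and*

$$
\sup_{X\in\mathcal P_S(\mu,\sigma^2)}M_f(X)=
\begin{cases}
f(1)\mu+\sigma t, & t>0,\\[4pt]
f(1)\mu-\sigma\displaystyle\inf_{0<p\le1}\frac{2\bar f(p/2)}{\sqrt p}, & t=0.
\end{cases}
$$

*When $t>0$, the supremum is attained exactly when $F_X^{-1}=\mu+\sigma\bar f_*'/t$ a.e.*

The proof is in Appendix A. As before, $f=\phi$ gives the worst case and $f=-\phi$ the best case. Liu et al. (2026, Lemma 3.4) obtain the value for functions of bounded variation that are continuous at the endpoints and whose two envelopes both have square-integrable derivatives. In that setting the second line reduces to $f(1)\mu$.

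## 3. Applications and illustrations

The first example shows that Lemma 2.1 finds the worst-case distribution without computing an envelope.

**Example 3.1** (VaR). Let $\phi(u)=1_{\{u>\alpha\}}$ with $0<\alpha<1$, so that $M_\phi(X)=\inf\{x:F_X(x)>\alpha\}$. The minimizer of $\phi(u)-xu$ is $0$ for $x<0$, is $\alpha$ for $0<x<1/(1-\alpha)$, and is $1$ for $x>1/(1-\alpha)$. Thus $Z$ takes the values $0$ and $1/(1-\alpha)$ with probabilities $\alpha$ and $1-\alpha$. Its variance is $\alpha/(1-\alpha)$, which gives the familiar worst case

$$
\mu+\sigma\sqrt{\frac{\alpha}{1-\alpha}}.
$$

**Example 3.2** (The printed symmetrical formula). Equation (23) of Shao and Zhang (2023) gives the supremum over $\mathcal P_S(\mu,\sigma^2)$ as

$$
\mu+\frac\sigma2\,\|\phi_*'(u)-\phi_*'(1-u)\|_2. \tag{7}
$$

Take $\phi(u)=1_{\{u>1/4\}}$, which satisfies their hypotheses. Then $\phi_*'=\frac43 1_{[1/4,1)}$, and (7) equals $\mu+\sigma\sqrt2/3$. But every $X\in\mathcal P_S(\mu,\sigma^2)$ has $F_X(\mu)\ge\frac12$, and hence $M_\phi(X)\le\mu$. So (7) is not the supremum.

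Here $\bar\phi=\frac12 1_{(1/4,3/4)}$, and Corollary 2.1 gives the value $\mu$. This agrees with the direct VaR calculation of Zhao et al. (2026, Proposition 3.2). For a continuous convex $\phi$, the function $\bar\phi$ is already convex, and the corollary reduces to (7).

## 4. Conclusions

The mean–variance bounds of Theorem 2.1 follow from minimizing $f(u)-xu$ separately at each loss level $x$. The minimizers already form a distribution function, so monotonicity never has to be enforced. Lower semicontinuity guarantees that they exist, so jumps need no separate treatment. When the bound is finite, identity (6) expresses the shortfall of any other distribution as the integral of a nonnegative function, which proves optimality and uniqueness at once.

## Appendix A. Proof of Corollary 2.1

The integral $M_f$ exists and is bounded above on $\mathcal P(\mu,\sigma^2)$. This follows from Proposition 2.1 if $s>0$, and from $f(u)\ge f_*(u)=mu$ if $s=0$. By (3), we may take $\mu=0$.

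For $X\in\mathcal P_S(0,\sigma^2)$ we have $F_X(-x)=1-F_X(x)$ for a.e. $x$. Averaging the integrand of (2) at $x$ and $-x$ gives

$$
M_f(X)=-\int_{\mathbb R}\bar f(F_X(x))\,dx=M_{\bar f}(X). \tag{A.1}
$$

Since $\bar f$ is invariant under $u\mapsto1-u$, so is $\bar f_*$. Hence $\bar f_*'(U)$ is symmetrical about zero, as are its truncations. If $t$ were infinite, Remark 1 applied to $\bar f$ and (A.1) would make $M_f$ unbounded above. So $t<\infty$.

If $t>0$, apply Proposition 2.1 to $\bar f$. Its unique maximizing law is that of $\sigma\bar f_*'(U)/t$, which is symmetrical. The claim follows from (A.1).

If $t=0$, then $\bar f\ge\bar f_*=0$. Let $\kappa\ge0$ be the infimum in the statement, and put $r(x)=\mathbb P(|X|>x)$. By Tonelli's theorem,

$$
\sigma^2=\int_0^\infty\!\!\int_0^\infty\min\{r(x),r(y)\}\,dx\,dy\le\Big(\int_0^\infty\sqrt{r(x)}\,dx\Big)^2.
$$

Together with (A.1), this gives

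$$
-M_f(X)=2\int_0^\infty\bar f\big(r(x)/2\big)\,dx\ge\kappa\int_0^\infty\sqrt{r(x)}\,dx\ge\kappa\sigma.
$$

Finally, let $X$ take each of the values $\pm\sigma/\sqrt p$ with probability $p/2$, and the value $0$ otherwise. Then $-M_f(X)=2\sigma\bar f(p/2)/\sqrt p$. Taking the infimum over $p\in(0,1]$ shows that the bound is sharp. □
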